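\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\A}{\mathbf{A}}
\newcommand{\R}{\mathbb{R}}

\title{A Deterministic Proof of the Growth Bound\\ for Randomized Complete Pivoting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian elimination with randomized complete pivoting (GERCP) chooses all of
its pivot columns from a single Gaussian sketch. The main theorem of Melgaard
and Gu bounds its column growth factor by $n^{\frac12\ln n+O(1)}$ with high
probability, provided the sketch has enough rows. We give a short proof based
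on Laplace expansion and one induction. It uses no concentration inequality,
and so avoids an invalid conditioning step in the original argument. The bound
holds with probability one, with a smaller constant, even for a sketch with one
row. For a threshold variant of the algorithm, we obtain the bound for all
thresholds when $n$ is large, and up to an absolute constant for every $n$.
\end{abstract}

\section{Background and Motivation}

A dense linear system $\A\mathbf{x}=\mathbf{b}$ of order $n$ is usually solved
by Gaussian elimination, whose backward error depends on how large the Schur
complements become. Partial pivoting is cheap but allows exponential growth.
Complete pivoting \cite{wilkinson,beu} and rook pivoting \cite{foster} limit
growth to $n^{O(\ln n)}$, and Shah and Urschel \cite{su} recently showed that
the worst case of each is indeed quasi-polynomial. Both rules, however, can
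require on the order of $n^3$ comparisons.

Melgaard and Gu \cite{mg} proposed GERCP as a cheaper alternative. It
multiplies $\A$ once by an $r\times n$ Gaussian matrix $\Omega$, updates this
sketch during the elimination, and always pivots in the column whose sketch is
longest. Their main theorem \cite[Theorem 3.3]{mg} says that if
$\epsilon,\delta\in(0,1)$, $g\in(0,1]$ and
\begin{equation}\label{eq:r}
r>\frac{4}{\epsilon^2-\epsilon^3}\ln\frac{n(n+1)}{2\delta},
\end{equation}
then with probability greater than $1-\delta$ the column growth factor
satisfies\footnote{The statement in \cite{mg} has $g$ for $1/g$ in one
exponent. This is a misprint, since for $n\ge8$ the bound would tend to $0$
with $g$. We use the form reached at the end of their proof.}
\begin{equation}\label{eq:mg}
\rho_{col}(\A)\le\tau^{2+\ln n}\sqrt{e(n+1)}\;n^{1+\frac12\ln n},
\qquad \tau=\frac1g\sqrt{\frac{1+\epsilon}{1-\epsilon}}.
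\end{equation}

Their proof has two halves. The first uses the Johnson--Lindenstrauss lemma to
argue that every pivot column is within a factor $\tau$ of the longest. The
second adapts Wilkinson's analysis, inverting a triangular system of
inequalities and estimating the result by integrals. The first half has a gap,
described in Section~\ref{sec:prior}, because the Schur complements depend on
$\Omega$.

In this paper we prove \eqref{eq:mg} without asking whether the sketch
preserves lengths. Consecutive sketches differ by a rank-one matrix built from
a row of the factor $U$, so the pivot rule constrains $U$ whatever $\Omega$ is.
This constraint alone gives \eqref{eq:mg} with $\tau$ replaced by $1$, with
probability one, for every $r\ge1$ (Theorem~\ref{thm:main}). That proves the
theorem for GERCP as specified in \cite[Algorithm 3.2]{mg}, for all $n$,
$\epsilon$, $\delta$ and $g$.

The parameter $g$ does not occur in that algorithm. It comes from a variant,
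considered in the proofs in \cite{mg}, that accepts a column whose sketch is at
least $g$ times the longest. For the variant we prove \eqref{eq:mg} when
$g\ge\sqrt{(1-\epsilon)/(1+\epsilon)}$, and for every $g$ once $n$ exceeds an
absolute constant. In the remaining case, a small threshold and bounded $n$, we
fall short of \eqref{eq:mg} by an absolute constant factor.

Section~\ref{sec:setup} fixes notation and reviews earlier arguments.
Sections~\ref{sec:det} and~\ref{sec:gercp} prove the main theorem.
Section~\ref{sec:var} and the appendix concern only variants of the algorithm.

\section{The Setup and Background}\label{sec:setup}

\subsection{Notation}

The matrix $\A\in\R^{n\times n}$ is invertible, arithmetic is exact, and
submatrices are written in Matlab notation. We write $\|X\|_{1,2}$ for the
largest Euclidean length of a column of $X$.

In a factorization $LU$, the matrix $L$ is unit lower triangular with columns
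$l_k$, the matrix $U$ is upper triangular with rows $u_k^T$, and
$p_k=|U(k,k)|$. When analyzing a run of an algorithm, we apply all of its
interchanges in advance, permuting the columns of $\Omega$ along with the rows
of $\A$. Then $\A=LU$. The Schur complements, padded with zeros to size
$n\times n$, and the \emph{column growth factor} are
\[
S_k=\sum_{i=k}^n l_iu_i^T,\qquad
\rho_{col}(\A)=\frac{\max_k\|S_k\|_{1,2}}{\|\A\|_{1,2}}.
\]

\subsection{Preliminary Tools}

The trace norm $\|X\|_*$ is the sum of the singular values of $X$. Since
$\|xy^T\|_*=\|x\|_2\|y\|_2$, it is at most the sum of the column lengths of
$X$. If $X$ has $h$ columns, the inequality of arithmetic and geometric means
gives
\begin{equation}\label{eq:trace}
\sqrt{\det(X^TX)}\le\bigl(\|X\|_*/h\bigr)^h .
\end{equation}

\begin{lemma}[From products to sums; Weyl \cite{weyl}]\label{lem:weyl}
Let $x_1\ge\dots\ge x_q>0$ and $y_1,\dots,y_q>0$. If
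$x_1\cdots x_t\le y_1\cdots y_t$ for every $t\le q$, then
$\sum x_i\le\sum y_i$.
\end{lemma}

\begin{proof}
Put $x_{q+1}=0$. By $z-1\ge\ln z$ and summation by parts,
\[
\sum_i(y_i-x_i)\ge\sum_i x_i\ln\frac{y_i}{x_i}
=\sum_t(x_t-x_{t+1})\ln\frac{y_1\cdots y_t}{x_1\cdots x_t}\ge0.\qedhere
\]
\end{proof}

\subsection{Earlier Analyses of Pivoting Strategies}\label{sec:prior}

\subsubsection{Complete Pivoting}
Wilkinson \cite{wilkinson} bounds products of consecutive pivots by Hadamard's
inequality. This requires each pivot to be comparable to the largest entry of
its Schur complement. Versions for inexact pivots appear in
\cite{mg,townsend}. We use this method only in Proposition~\ref{prop:fresh}.

\subsubsection{Rook Pivoting}
Foster \cite{foster} bounds element growth by $\frac32n^{\frac34\ln n}$ when
each pivot is largest in its own row and column. His argument is the closest
to ours. We take from it the idea of discarding some terms $l_ku_k^T$ and
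bounding a minor of the remainder by the size of what was discarded. The
expression $x^{h-1}(x-1)$ in Lemma~\ref{lem:pivot} also has a counterpart
there. A GERCP pivot need not be large in its row, so we discard combinations
of rows of $U$ supplied by the sketch. Using \eqref{eq:trace} in place of
Hadamard's inequality lowers $\frac34$ to $\frac12$.

\subsubsection{Sketched Pivoting}
The proof of \cite[Lemma 3.2]{mg} conditions on the pivot sequence and then
applies tail bounds for an unconditioned Gaussian matrix. The same step occurs
in \cite[Lemma 4.1]{fxg}. To see that it is not valid, take $g=1$ and
$\A=\operatorname{diag}(1,\eta)$ with $0<\eta<1/\tau$. The second column is
chosen first with positive probability. Conditional on that choice, the
required norm estimates hold with probability zero, however large $r$ is.
Divan and Gilles \cite{dg} avoid such dependence, in a related algorithm, by
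using an independent sketch block for each pivot. We keep the single sketch.

\section{The Algorithm and Main Results}

We first bound the last pivot of a factorization that obeys a sketch. We then
observe that every nonzero entry of a GERCP Schur complement is such a last
pivot.

\subsection{A Deterministic Bound for Sketch-Pivoted Factorizations}
\label{sec:det}

\begin{definition}[Sketch-pivoted factorization]\label{def:sp}
A factorization $B=LU$ of an invertible $m\times m$ matrix is
\emph{sketch-pivoted} if all entries of $L$ have modulus at most $1$, and there
are nonzero vectors $\omega_1,\dots,\omega_m\in\R^r$ such that, for each $k$,
column $k$ is a longest column of
\[
\Psi_k=\sum_{i=k}^m\omega_iu_i^T .
\]
We put $w_k=\|\omega_k\|_2$ and $\psi_k=\|\Psi_k(:,k)\|_2=p_kw_k$, with
$\Psi_{m+1}=0$ and $\psi_{m+1}=0$.
\end{definition}

Since $\omega_ku_k^T=\Psi_k-\Psi_{k+1}$, the entries of $u_k$ are at most
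$p_k(1+\psi_{k+1}/\psi_k)$ in modulus. If the $\psi_k$ never increased, this
would be rook pivoting up to a factor of $2$. To pass over large values of
$\psi_k$, we sum the same identity over intervals.

A \emph{chain} of \emph{order} $h=m-q$ is a possibly empty list of indices
\[
1\le j_1\le k_1<j_2\le k_2<\dots<j_q\le k_q\le m .
\]
With $j_{q+1}=m+1$, its \emph{ratios} $a_s,b_s$ and its \emph{value} $\Delta$
are
\[
a_s=\frac{\psi_{j_s}}{w_{k_s}},\qquad
b_s=\frac{\psi_{j_{s+1}}}{w_{k_s}},\qquad
\Delta=|\det B|\prod_{s=1}^q\frac{w_{k_s}}{\psi_{j_s}} .
\]

\begin{lemma}[Value of a chain]\label{lem:chain}
In a sketch-pivoted factorization, every chain of order $h\ge1$ satisfies
\[
\Delta^{1/h}\le2\Bigl(\|B\|_{1,2}+\sum_{s=1}^q(a_s+b_s)\Bigr).
\]
\end{lemma}

\begin{proof}
Split the indices into the intervals $I_0=[1,j_1)$ and $I_s=[j_s,j_{s+1})$ for
$1\le s\le q$. For $s\ge1$ and $i\in I_s$ put
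$\theta_i=\omega_{k_s}^T\omega_i/w_{k_s}^2$, so that $\theta_{k_s}=1$. Define
\[
f_s^T=\sum_{i\in I_s}\theta_iu_i^T
=\frac{\omega_{k_s}^T(\Psi_{j_s}-\Psi_{j_{s+1}})}{w_{k_s}^2}.
\]
The columns of $\Psi_{j_{s+1}}$ indexed by $I_s$ vanish, so Cauchy--Schwarz
gives
\begin{equation}\label{eq:f}
\|f_s\|_\infty\le a_s+b_s,\qquad \|f_s(I_s)\|_\infty\le a_s .
\end{equation}
Let $U'$ be $U$ without rows $k_1,\dots,k_q$. Form $L'$ from $L$ by subtracting
$\theta_il_{k_s}$ from $l_i$ for each $s\ge1$ and $i\in I_s\setminus\{k_s\}$,
and then removing columns $k_1,\dots,k_q$. Then $L'$ is $m\times h$, $U'$ is
$h\times m$, and
\begin{equation}\label{eq:M}
M:=L'U'=B-\sum_{s=1}^q l_{k_s}f_s^T .
\end{equation}

We look for a large $h\times h$ minor of $M$. Both $L'$ and $U'$ are block
triangular with respect to the intervals. Their diagonal blocks become square
if we delete one row of $L'$ and one column of $U'$ in each $I_s$, $s\ge1$. Two
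Laplace expansions tell us which to delete.
\begin{itemize}
\item The column operations above leave $\det L(I_s,I_s)=1$ unchanged. Expand
the resulting block along column $k_s$. This column has at most $j_{s+1}-k_s$
nonzero entries, each of modulus at most $1$. So some cofactor has modulus at
least $1/(j_{s+1}-k_s)$.
\item Replacing row $k_s$ of $U(I_s,I_s)$ by $f_s(I_s)^T$ leaves its
determinant unchanged. Expand along this row. Its entries have modulus at most
$a_s$, and the cofactors to the right of the diagonal vanish because $U$ is
triangular. So some cofactor has modulus at least
$\bigl(\prod_{i\in I_s}p_i\bigr)/\bigl((k_s-j_s+1)a_s\bigr)$.
\end{itemize}
Make the corresponding deletions, and let $R$ and $C$ be the $h$ rows and $h$
columns that remain. Since $t\le2^{t-1}$ for positive integers $t$,
\begin{equation}\label{eq:minors}
|\det L'(R,:)|\ge\prod_{s=1}^q2^{-(j_{s+1}-k_s-1)},\qquad
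|\det U'(:,C)|\ge\Delta\prod_{s=1}^q2^{-(k_s-j_s)} .
\end{equation}
As $\sum_{s\ge1}(|I_s|-1)\le h$, we get $|\det M(R,C)|\ge2^{-h}\Delta$. On the
other hand, \eqref{eq:f} and \eqref{eq:M} give
$\|M(R,C)\|_*\le h\|B\|_{1,2}+h\sum_s(a_s+b_s)$. Now apply \eqref{eq:trace}.
\end{proof}

\begin{lemma}[The last pivot]\label{lem:pivot}
If $B=LU$ is sketch-pivoted and $\|B\|_{1,2}\le1$, then
$p_m\le2m\prod_{i=1}^m i^{1/i}$.
\end{lemma}

\begin{proof}
Put $G_h=\frac{2m}{h}\prod_{i=h+1}^m i^{1/i}$ for $1\le h\le m$, and
$\gamma_h=G_h^h/G_{h-1}^{h-1}$ for $h\ge2$. With
$x=G_{h-1}/G_h=\frac h{h-1}h^{1/h}$,
\begin{equation}\label{eq:four}
\frac{G_{h-1}-G_h}{\gamma_h}=x^{h-1}(x-1)
=\Bigl(\frac h{h-1}\Bigr)^{h-1}
 \Bigl(\frac h{h-1}+h\bigl(1-h^{-1/h}\bigr)\Bigr)\ge4 .
\end{equation}
Indeed, the first factor is at least $2$ by Bernoulli's inequality. The second
is plainly at least $2$ for $h=2$. For $h\ge3$ it is at least
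$\frac h{h-1}+\frac h{h+1}\ge2$, because $h^{1/h}\ge1+1/h$. Summing
\eqref{eq:four} and using $G_m=2$ gives
\begin{equation}\label{eq:tele}
2+4\sum_{i=h+1}^m\gamma_i\le G_h .
\end{equation}

We claim that every chain of order $h\ge1$ has $\Delta\le G_h^h$. If not, take
a counterexample of largest order. Deleting any $t\ge1$ of its pairs
$(j_s,k_s)$ gives a chain of order $h+t$, whose value is $\Delta$ times the
corresponding ratios $a_s$. This value is at most
$G_{h+t}^{h+t}=G_h^h\gamma_{h+1}\cdots\gamma_{h+t}$. Hence every product of $t$
of the $a_s$ is at most $\gamma_{h+1}\cdots\gamma_{h+t}$, and
Lemma~\ref{lem:weyl} gives $\sum_sa_s\le\sum_{i>h}\gamma_i$. Deleting pairs
$(k_s,j_{s+1})$ with $s<q$ gives the same bound for $\sum_sb_s$, since $b_q=0$.
(If $q=0$, all these sums are empty.) Lemma~\ref{lem:chain} and \eqref{eq:tele}
now yield $\Delta^{1/h}\le G_h$, a contradiction.

The chain with $j_s=k_s=s$ for $s<m$ has order $1$ and value $p_m$. Thus
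$p_m\le G_1$.
\end{proof}

\subsection{Column Growth Factor for GERCP}\label{sec:gercp}

GERCP \cite[Algorithm 3.2]{mg} draws $\Omega\in\R^{r\times n}$ with independent
$\mathcal N(0,1)$ entries and forms $\Omega\A$. For $k=1,\dots,n-1$, it then
\begin{enumerate}
\item moves to position $k$ a remaining column whose sketch is longest;
\item moves to row $k$ an entry of largest modulus in that column of the Schur
complement;
\item eliminates, and updates the sketch by
$\Omega S_{k+1}=\Omega S_k-(\Omega l_k)u_k^T$.
\end{enumerate}
So the entries of $L$ have modulus at most $1$, and column $k$ is a longest
column of $\Omega S_k$.

\begin{theorem}[Column growth for GERCP]\label{thm:main}
For every invertible $\A\in\R^{n\times n}$ and every $r\ge1$, with probability
one GERCP satisfies
\[
\rho_{col}(\A)\le\tfrac98(n+1)\,n^{\frac12+\frac12\ln n}
\le\sqrt{e(n+1)}\;n^{1+\frac12\ln n}.
\]
In particular, \eqref{eq:mg} holds with probability one for all
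$\epsilon\in(0,1)$ and $g\in(0,1]$.
\end{theorem}

\begin{remark}
The theorem in \cite{mg} also offers an exponential bound for the outcomes on
which \eqref{eq:mg} fails. Those outcomes form a null event, so no fallback is
needed.
\end{remark}

\begin{proof}
There are finitely many possible pivot sequences, and for each of them the
columns $S_m(:,j)$, $j\ge m$, are nonzero. Almost surely $\Omega$ annihilates
none of these finitely many vectors. This is our only use of randomness.

Scale $\A$ so that $\|\A\|_{1,2}=1$, and consider a nonzero entry $S_m(i,j)$.
Restrict the identity $\A=\sum_{k<m}l_ku_k^T+S_m$ to rows $1,\dots,m-1,i$ and
columns $1,\dots,m-1,j$. This gives an LU factorization of an $m\times m$
submatrix $B$, with last pivot $S_m(i,j)$ and $\|B\|_{1,2}\le1$. Take the
nonzero vectors
\[
\omega_k=\Omega l_k\quad(k<m),\qquad \omega_m=\Omega S_m(:,j)/S_m(i,j).
\]
The matrix $\Psi_k$ of Definition~\ref{def:sp} then consists of columns
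$1,\dots,m-1,j$ of $\Omega S_k$, so the factorization is sketch-pivoted. By
Lemma~\ref{lem:pivot}, $|S_m(i,j)|\le2mW$, where $W=\prod_{t=1}^nt^{1/t}$.
Since $2\sqrt{m(n-m+1)}\le n+1$,
\[
\|S_m\|_{1,2}\le2m\sqrt{n-m+1}\;W\le(n+1)\sqrt n\;W .
\]
Finally, $\ln W-\frac12\ln^2n$ is below $0.11<\ln\frac98$ for $n\le3$. It
decreases from $n=3$ on, because $(\ln t)/t$ decreases for $t\ge3$. This proves
the first inequality. The second follows from $2(9/8)^2<e$.
\end{proof}

\subsection{Thresholds and Independent Sketches}\label{sec:var}

In \emph{GERCP with threshold $g$}, step 1 may choose any column whose sketch
is at least $g$ times as long as the longest. The appendix adapts the argument
above to this rule.

\begin{theorem}[Column growth with a threshold]\label{thm:thr}
There is an absolute constant $c$ such that, for all $r\ge1$ and $g\in(0,1]$,
GERCP with threshold $g$ almost surely satisfies both
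\begin{align}
\rho_{col}(\A)&\le\tfrac98\,g^{-2-2\ln n}\,(n+1)\,n^{\frac12+\frac12\ln n},
\label{eq:thra}\\
\rho_{col}(\A)&\le c\,g^{-2-\ln n}\,n^{\frac12+0.48\ln n}.\label{eq:thrb}
\end{align}
Hence it satisfies \eqref{eq:mg} if $g\ge\sqrt{(1-\epsilon)/(1+\epsilon)}$ or
$n\ge c$, and satisfies \eqref{eq:mg} up to the factor $c$ in all cases.
\end{theorem}

The second half of the proof in \cite{mg} derives \eqref{eq:mg} from the
assumption that the pivot columns are nearly longest. That implication also has
a short proof, for every threshold and every $n$. It is Wilkinson's argument,
written in terms of geometric means.

\begin{proposition}[Nearly longest pivot columns]\label{prop:fresh}
If rows are chosen by partial pivoting and
$\|S_k\|_{1,2}\le\tau\|S_k(:,k)\|_2$ for all $k$, then
$\rho_{col}(\A)\le\tau^{2+\ln n}n^{1+\frac12\ln n}$.
\end{proposition}

\begin{proof}
Put $d_k=\|S_k\|_{1,2}$ and $\kappa=\tau\sqrt n$, so that $d_k\le\kappa p_k$.
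Fix $m$, and let $\mu_k$ be the geometric mean of $d_k,\dots,d_m$. Hadamard's
inequality for $S_k(k{:}m,k{:}m)$ gives $p_k\cdots p_m\le d_k^{m-k+1}$, so
$\mu_k\le\kappa d_k$. Therefore $(\mu_{k+1}/\mu_k)^{m-k}=\mu_k/d_k\le\kappa$
for $k<m$, and
\[
d_m=\mu_m\le\kappa^{1+\frac12+\dots+\frac1{m-1}}\mu_1
\le\kappa^{2+\ln n}d_1.\qedhere
\]
\end{proof}

\begin{remark}
If an independent $\Omega$ is drawn at each stage, this proves \eqref{eq:mg}
under \eqref{eq:r} for every threshold and every $n$. For fixed $x\ne0$, each
of the events $\|\Omega x\|_2^2\le(1-\epsilon)r\|x\|_2^2$ and
$\|\Omega x\|_2^2\ge(1+\epsilon)r\|x\|_2^2$ has probability at most
$e^{-(\epsilon^2-\epsilon^3)r/4}$ \cite{vempala}. At each stage, conditionally
on the past, exclude the first event for one longest column and the second for
every other remaining column. These $n(n+1)/2$ events have total probability
less than $\delta$, and outside them the hypothesis of
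Proposition~\ref{prop:fresh} holds.
\end{remark}

\medskip
\noindent\textbf{Future Work.}
The constant $c$ produced by our proof is very large, and it remains to prove
\eqref{eq:mg} exactly for a reused sketch with a small threshold and $n<c$. We
have also not decided whether a reused sketch selects nearly longest columns,
as \cite[Lemma 3.2]{mg} asserts. Theorem~\ref{thm:main} shows that the growth
bound does not depend on the answer.

\section{Appendix}

We prove Theorem~\ref{thm:thr}. Relax Definition~\ref{def:sp} to
$\|\Psi_k\|_{1,2}\le\psi_k/g$, keeping $\psi_k=p_kw_k$. As in the proof of
Theorem~\ref{thm:main}, it suffices to bound $p_m$ for such a factorization
with $m\le n$ and $\|B\|_{1,2}\le1$.

Two things change in the proof of Lemma~\ref{lem:chain}. The bounds
\eqref{eq:f} are divided by $g$. Consequently the second bound in
\eqref{eq:minors} loses a factor $g$ for each $s\ge1$ with $|I_s|\ge2$. A
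singleton loses nothing, since its cofactor is $1=p_{k_s}/a_s$. So that bound
holds with $g^h\Delta$ in place of $\Delta$.

\begin{proof}[Proof of \eqref{eq:thra}]
Lemma~\ref{lem:chain} now holds with $2/g^2$ in place of $2$. In
Lemma~\ref{lem:pivot}, multiply $G_h$ by $g^{-2(1+\sum_{i=h+1}^m1/i)}$. Then
$G_m=2/g^2$ and $x$ is multiplied by $g^{-2/h}$, so the quantity $x^h(1-1/x)$
in \eqref{eq:four} is at least $4/g^2$. The induction goes through, and $G_1$
has grown by a factor of at most $g^{-2-2\ln n}$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:thrb}]
We apply the two bounds in \eqref{eq:minors} to two different chains.

\emph{Nested chains.} Start from the chain $\mathcal K_0$ with $j_s=k_s=s$ for
all $s\le m$, which has order $0$ and value $1$. Obtain $\mathcal K_t$ from
$\mathcal K_{t-1}$ by deleting the pair $(j_s,k_s)$ or $(k_s,j_{s+1})$ with the
largest ratio, and call that ratio $H_t$. Then $\mathcal K_t$ has order $t$ and
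value $H_1\cdots H_t$, and $p_m\le H_1$.

In the list $a_1,b_1,\dots,a_q,b_q$, a deletion either removes the first two
terms or replaces three consecutive terms $y,H_t,z$ by $yz/H_t$. Hence
$H_1\ge\dots\ge H_m$, and the ratios of $\mathcal K_t$ sum to at most
$\sigma_t-1$, where
\[
\sigma_t=1+3\sum_{i>t}H_i .
\]
Each deletion also merges two adjacent intervals. Unless one of them is $I_0$,
maximality of $H_t$ means that, of their two indices $k_s$, the survivor has
the larger $w_{k_s}$. So $k_s$ always maximizes $w_i$ over $I_s$. Thus
$|\theta_i|\le1$, and the entries of $L'$ have modulus at most $2$.

\emph{A determinant inequality.} Let $1\le t\le m$ and $h=\lceil t/3\rceil$.
Take $L',U',M,R$ from $\mathcal K_t$, and take $C$ from $\mathcal K_h$. The $h$
rows of $U$ retained for $\mathcal K_h$ are among the $t$ rows of $U'$. Let the
columns of $E$ be the standard basis vectors of $\R^t$ for the other $t-h$
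rows. By the modified \eqref{eq:minors}, the $t\times t$ matrix
\[
L'(R,:)\,\bigl[\,U'(:,C)\ \ E\,\bigr]=\bigl[\,M(R,C)\ \ L'(R,:)E\,\bigr]
\]
has determinant of modulus at least $2^{-t}(g/2)^hH_1\cdots H_h$. Its last
$t-h\le2h$ columns have length at most $2\sqrt t$, and
\[
\|M(R,C)\|_*\le h+\sqrt{th}\,(\sigma_t-1)/g\le2h\sigma_t/g .
\]
Appending a column multiplies volume by at most its length, so
\eqref{eq:trace} gives
\begin{equation}\label{eq:two}
(H_1\cdots H_h)^{1/h}\le128\,t\,\sigma_t/g^2 .
\end{equation}

\emph{Conclusion.} Put $F(0)=1$ and $F(i)=c\,g^{-2-\ln i}\,i^{0.48\ln i}$ for
$i\ge1$, where $c\ge2$. Let $t\in\{0,\dots,m\}$ minimize $F(t)\sigma_t$. If
$t=0$, then $p_m\le\sigma_0\le F(m)\le F(n)$, and \eqref{eq:thrb} follows on
multiplying by $\sqrt n$.

Suppose $t\ge1$, and let $0\le i<h=\lceil t/3\rceil$. Then $F(t)\ge2F(i)$: for
$i\ge1$, use $t>3i$ and $0.48\ln3\ln4>\ln2$. Hence
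\[
3tH_{i+1}\ge\sigma_i-\sigma_t\ge\frac{F(t)}{2F(i)}\,\sigma_t .
\]
Substituting in \eqref{eq:two} and taking logarithms, we obtain
\[
\frac{\ln c}h
+\Bigl[\frac2h+\ln t-\frac1h\sum_{i=1}^{h-1}\ln i\Bigr]\ln\frac1g
+0.48\Bigl[\ln^2t-\frac1h\sum_{i=1}^{h-1}\ln^2i\Bigr]
\le2\ln\frac1g+2\ln t+\ln768 .
\]
Bound each sum by the integral over $[1,h]$. Since $t\ge3h-2$, the first
bracket is at least $1+\frac1h+\ln(3-\frac2h)$, which is at least $2$ by
concavity in $1/h\in[0,1]$. The second bracket is at least
\[
\ln^2t-\ln^2h+2\ln h-2=2(1+\ln3)\ln t+O(1).
\]
As $0.96(1+\ln3)>2.01$, it follows that
$\ln c\le\lceil t/3\rceil(c_0-0.01\ln t)$ for an absolute constant $c_0$. The
right side is bounded above independently of $t$. A sufficiently large absolute
constant $c$ therefore rules out $t\ge1$.
\end{proof}

\end{document}
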